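# Cross-Kernel Ranks are Governed by Tangent Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the rank of a polynomial kernel matrix grows with the degree when its rows and columns are sampled from two unrelated algebraic manifolds. We show that the rank is at least the one obtained from a generic pair of tangent spaces, and at most a constant multiple of it. The exact rank, in contrast, can count the solutions of any Diophantine equation. We apply the two bounds to find the growth of the apolar algebras of the powers of any polynomial, and to show that Hesse's false criterion for a vanishing Hessian becomes true when all powers of a form are considered.

## 1. Introduction

In this paper, we ask **how much of one manifold can be seen from another** through a polynomial kernel. Király, Kreuzer and Theran [1] base their algorithms IPCA and AVICA on **cross-kernel matrices** $k_{\le d}(X,Y)$, where $k_{\le d}(x,y)=(1+\theta\langle x,y\rangle)^d$, the data $X$ lie on a manifold $\mathcal S$, and the points $Y$ are generic. For large samples, the rank is then the Hilbert function of $\mathcal S$. They also propose drawing $Y$ from a second manifold $\mathcal T$, and they treat the case $\mathcal T\supseteq\mathcal S$, in which the rank is unchanged for real data [2]. If $\mathcal T$ is arbitrary, for instance another class, positivity is lost and the rank is no longer the Hilbert function of any evident module. *How does it grow with $d$?* We show that the answer is given by **tangent spaces**. If the degree one kernel has rank $r+1$ between the affine tangent spaces at generic points of $\mathcal S$ and $\mathcal T$, then the rank $h(d)$ in degree $d$ satisfies

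$$\binom{d+r}{r}\;\le\; h(d)\;\le\; C\binom{d+r}{r}\qquad\text{for all } d\ge 0,$$

with $C$ independent of $d$. The binomial coefficient is the degree $d$ rank between the two tangent spaces, and we determine when it is attained. However, *there is no Hilbert polynomial*: the function $h$ need not be eventually quasi-polynomial, and it is **undecidable** whether it always equals the Hilbert function of $\mathcal S$. The two bounds hold for the powers of every algebraic kernel, which gives them consequences in **commutative algebra**. The lower bound persists under polynomial multipliers, and so carries a rank inequality of D'Angelo, Lebl and Al Helal [5, 6] from bidegree $(1,1)$ to all bidegrees. Together, the bounds give the order of growth of every sequence in a question of Flavi, Jelisiejew and Michałek [7] on apolar algebras of powers.

## 2. Cross-Kernels and Tangent Spaces

### 2.1. The Cross Hilbert Function

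We first define the two quantities to be compared. Throughout, $\mathcal S$ and $\mathcal T$ are irreducible affine varieties over $\mathbb C$, and $\langle\cdot,\cdot\rangle$ is bilinear. Real manifolds may be replaced by their complex Zariski closures without changing any rank below. A *kernel* is a nonzero element of $\mathbb C[\mathcal S\times\mathcal T]=\mathbb C[\mathcal S]\otimes\mathbb C[\mathcal T]$.

**Definition 2.1.** The *rank* of a kernel $P$ is the least number of terms in an expression $P=\sum_j a_j(x)b_j(y)$. The *cross Hilbert function* of $P$ is $h(d)=\operatorname{rank}P^d$.

For $N$ generic points of $\mathcal S$ and $D$ generic points of $\mathcal T$, the matrix of values of $P^d$ has rank $\min(h(d),N,D)$. The setting of [1] is $P=k_{\le1}$, so that $P^d=k_{\le d}$.

**Notation 2.2.** We write $K=\mathbb C(\mathcal S)$ and $K[\mathcal T]=K\otimes\mathbb C[\mathcal T]$. The latter is a domain, and $K$ is algebraically closed in its fraction field $F=\mathbb C(\mathcal S\times\mathcal T)$. We fix transcendence bases $x_1,\dots,x_m\in\mathbb C[\mathcal S]$ and $y_1,\dots,y_{m'}\in\mathbb C[\mathcal T]$. We put $\partial_i=\partial/\partial x_i$, $P_i=\partial_iP$ and $\xi_i=P_i/P$.

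**Definition 2.3.** The *tangential rank* $r$ of $P$ is the rank over $F$ of the matrix $(\partial^2\log P/\partial x_i\partial y_j)$.

By the Jacobian criterion, $r$ is the transcendence degree of $K(\xi_1,\dots,\xi_m)$ over $K$. We number the coordinates so that $\xi_1,\dots,\xi_r$ are algebraically independent over $K$. Taking a Schur complement shows that

$$r+1=\operatorname{rank}\begin{pmatrix}P&\partial P/\partial y_j\\ \partial P/\partial x_i&\partial^2P/\partial x_i\partial y_j\end{pmatrix}.\tag{1}$$

For $P=k_{\le 1}$, this matrix represents the kernel between the affine tangent spaces at $x$ and $y$. The $d$-th power of a bilinear form of rank $r+1$ has rank $\binom{d+r}{r}$, by the multinomial theorem. Hence $\binom{d+r}{r}$ is the cross Hilbert function of a generic pair of tangent spaces.

Both of our bounds are obtained by expressing ranks through derivatives.

**Lemma 2.4.** *Let $\mathcal S\subseteq\mathbb C^n$, and let $G$ be a kernel of degree at most $e$ in the coordinates of $\mathbb C^n$. Then the $K$-span of the $\partial^\alpha G$ with $|\alpha|\le\ell$ has dimension at most $\operatorname{rank}G$. Equality holds if $\ell\ge e\deg\mathcal S$.*

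*Proof.* Let $G=\sum_j a_jb_j$ be a shortest expression. Both families are linearly independent, and the $a_j$ have degree at most $e$. The dimension in question is the rank over $K$ of the matrix $(\partial^\alpha a_j)$. Choose a smooth point of $\mathcal S$ at which the $x_i$ are local coordinates. By Bézout's theorem, a nonzero linear combination of the $a_j$ vanishes there to order at most $e\deg\mathcal S$. So for $\ell\ge e\deg\mathcal S$ the columns of the matrix are independent at that point. ∎

### 2.2. Tangent Spaces Bound the Rank from Below

In view of Lemma 2.4, a lower bound amounts to showing that $P^d$ satisfies no differential equation of low order in $x$ with coefficients independent of $y$. We begin with a single value of $y$.

Let $U$ be a smooth irreducible affine variety on which $x_1,\dots,x_m$ are local coordinates everywhere, and let $\mathcal D$ be its ring of differential operators. For $0\ne f\in\mathbb C[U]$, put $\mathcal N=\mathcal D[s]f^s\subseteq\mathbb C[U][1/f,s]f^s$ and

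$$W_f=\overline{\{(x,\ s\,\nabla f(x)/f(x),\ s): f(x)\ne0,\ s\in\mathbb C\}}\subseteq U\times\mathbb C^m\times\mathbb C .$$

Let $W_f^0=\{(x,\zeta):(x,\zeta,0)\in W_f\}$. We use two classical theorems.

**(A)** There is a nonzero polynomial $b$, all of whose roots are negative rational numbers, such that $b(s)f^s\in\mathcal D[s]f^{s+1}$ (Kashiwara [8]).

**(B)** The characteristic variety of the $\mathcal D$-module $\mathcal N/s\mathcal N$ is $W_f^0$ ([8] and [9, Appendix]; see also [10]).

**Lemma 2.5.** *Let $f,g\in\mathbb C[U]$ be nonzero, and let $L\in\mathcal D$ be a nonzero operator of order at most $d$ with $L(gf^d)=0$. Then the principal symbol of $L$ vanishes on $W_f^0$.*

*Proof.* Put $\omega=gf^{s+d}\in\mathcal N$. If $A\in\mathcal D$ has order at most $a$, then $A\omega=c(s)f^{s+d-a}$ for some $c\in\mathbb C[U][s]$, and $A(gf^d)=c(0)f^{d-a}$. Therefore

$$A\omega-A(gf^d)\,f^s\in s\,\mathbb C[U][s]\,f^{s+d-a}.\tag{2}$$

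Taking $A=L$ and $a=d$ gives $L\omega\in s\mathcal N$.

The derivatives of all orders of $gf^d$ have no common zero. So some $A\in\mathcal D$, of order $a$ say, satisfies $A(gf^d)=1$. By (2), we have $f^aA\omega\equiv f^{s+a}$ modulo $s\mathcal N$. By (A),

$$b(s)b(s+1)\cdots b(s+a-1)\,f^s\in\mathcal D[s]f^{s+a},$$

and the scalar factor is nonzero at $s=0$. Hence the class of $\omega$ generates $\mathcal N/s\mathcal N$. This module is thus a quotient of $\mathcal D/\mathcal DL$, so the symbol of $L$ vanishes on its characteristic variety. Now apply (B). ∎

Next we let $y$ vary, and show that the sets $W^0_{P(\cdot,y)}$ sweep out a dense subset of the cotangent bundle.

**Lemma 2.6.** *Assume that $\dim\mathcal S=\dim\mathcal T=r\ge1$, and that $\mathcal S$ is smooth with local coordinates $x_1,\dots,x_r$ everywhere. If $\sigma\in\mathbb C[\mathcal S][\zeta_1,\dots,\zeta_r]$ vanishes on $W^0_{P(\cdot,y)}$ for generic $y\in\mathcal T$, then $\sigma=0$.*

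*Proof.* The elements $x_1,\dots,x_r,\xi_1,\dots,\xi_r$ form a transcendence basis of $F$ over $\mathbb C$. Let $\delta_1,\dots,\delta_r,\varepsilon_1,\dots,\varepsilon_r$ be the corresponding partial derivatives, and put $E=\sum_i\xi_i\varepsilon_i$.

Let $\Omega$ be an algebraic closure of $K(\zeta)$. The field of Puiseux series in $\tau$ over $\Omega$ is algebraically closed. We may therefore embed $F$ into it, over $K$, so that $\xi_i=\zeta_i/\tau$. Let $v$ denote the order in $\tau$. The derivations $\partial/\partial x_i$ and $\partial/\partial\zeta_i$ of $\Omega$ act on series coefficientwise. On $F$ we have

$$\delta_i=\frac{\partial}{\partial x_i},\qquad \varepsilon_i=\tau\frac{\partial}{\partial\zeta_i},\qquad E=-\tau\frac{\partial}{\partial\tau},$$

because these identities hold on $K(\xi)$, over which $F$ is algebraic. Consequently, every nonzero $u\in F$ satisfies

$$v(\delta_iu/u)\ge0,\qquad v(\varepsilon_iu/u)\ge1,\qquad Eu/u=-v(u)+\text{terms of positive order}.\tag{3}$$

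We claim that $v(u)=0$ for all nonzero $u\in\mathbb C(\mathcal T)$. The chain rule gives $\partial_i=\delta_i+\sum_jH_{ij}\varepsilon_j$, where $H_{ij}=\partial_i\xi_j$ is symmetric. Applying this to $u$ and to $P$ yields

$$\delta_iu=-\sum_jH_{ij}\,\varepsilon_ju,\qquad \xi_i=\frac{\delta_iP}{P}+\sum_jH_{ij}\frac{\varepsilon_jP}{P}.$$

Multiply the second equation by $\varepsilon_iu/u$, sum over $i$, and use the first equation and the symmetry of $H$. The result is

$$\frac{Eu}{u}=\sum_i\Big(\frac{\varepsilon_iu}{u}\,\frac{\delta_iP}{P}-\frac{\delta_iu}{u}\,\frac{\varepsilon_iP}{P}\Big).$$

By (3), the right side has order at least $1$, and so $v(u)=0$. This proves the claim. It follows that $v\ge0$ on $\mathbb C[\mathcal S\times\mathcal T]$.

Let $\mathcal W$ be the closure of $\{(x,y,s\xi(x,y),s):P(x,y)\neq0\}$. It is irreducible. Its generic fibre over $\mathcal T$ has pure dimension $r+1$ and meets $\{P=0\}$ in smaller dimension, so this fibre is $W_{P(\cdot,y)}$. Hence there is a nonzero $u\in\mathbb C[\mathcal T]$ such that $u\sigma$ vanishes on $\mathcal W\cap\{s=0\}$. By the Nullstellensatz, there are $M\ge1$ and $c\in\mathbb C[\mathcal S\times\mathcal T][\zeta,s]$ with

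$$\big(u\,\sigma(s\xi)\big)^M=s\,c(s\xi,s)\qquad\text{in }F[s].$$

Substituting $s=\tau$ gives $(u\,\sigma(\zeta))^M=\tau\,c(\zeta,\tau)$. The right side has order at least $1$, while the left side has order $0$ unless $\sigma=0$. ∎

**Theorem 1.** *Let $P$ be a kernel of tangential rank $r$, let $G$ be any kernel, and let $d\ge0$. Then the derivatives $\partial_1^{\alpha_1}\cdots\partial_r^{\alpha_r}(GP^d)$ with $|\alpha|\le d$ are linearly independent over $K$. In particular,*

$$\operatorname{rank}(GP^d)\ge\binom{d+r}{r}.$$

*Proof.* The case $r=0$ is clear. Otherwise, suppose that a nonzero operator $L=\sum_{|\alpha|\le d}c_\alpha\partial_1^{\alpha_1}\cdots\partial_r^{\alpha_r}$, with $c_\alpha\in\mathbb C[\mathcal S]$, annihilates $GP^d$. Shrink $\mathcal S$ and $\mathcal T$ so that they are smooth and the $x_i$ and $y_j$ are local coordinates everywhere. Number the $y_j$ so that $\det(\partial\xi_i/\partial y_j)_{i,j\le r}\ne0$.

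Choose a point at which $G$, $P$, this determinant and some $c_\alpha$ are all nonzero. Restrict to the irreducible slices through this point on which the $x_i$ and $y_j$ with $i,j>r$ are constant. The operator $L$ restricts to a nonzero operator, so we may assume $\dim\mathcal S=\dim\mathcal T=r$.

By Lemma 2.5, the principal symbol of $L$ vanishes on $W^0_{P(\cdot,y)}$ for generic $y$. By Lemma 2.6 it is zero, a contradiction. The rank bound follows from Lemma 2.4. ∎

Thus, in every degree, two manifolds produce at least as many features as their tangent spaces do.

### 2.3. Equality is Decided in Degree One

The bound of Theorem 1 is attained only when the tangent spaces already account for the whole degree one kernel.

**Theorem 2.** *The following are equivalent:*

**(i)** *$h(d)=\binom{d+r}{r}$ for some $d\ge1$;*

**(ii)** *$h(1)=r+1$;*

**(iii)** *$h(d)=\binom{d+r}{r}$ for all $d$.*

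*Proof.* The multinomial theorem and Theorem 1 show that (ii) implies (iii), which implies (i). Assume (i), where we may suppose $d\ge2$.

Let $R_1$ be the $K$-span of all $\partial^\alpha P$, and let $R_1'$ be that of $P,P_1,\dots,P_r$. By Lemma 2.4, $\dim R_1=h(1)$. It therefore suffices to show that $R_1'$ is stable under $\partial_1,\dots,\partial_m$. If $r=0$, the $\xi_i$ are algebraic over $K$, hence lie in $K$, and we are done. Let $r\ge1$.

Let $R_e\subseteq K[\mathcal T]$ be the span of the products of $e$ elements of $R_1$, and form the graded domain $R=\bigoplus_eR_e$. The subalgebra $R'$ generated by $R'_1$ is a polynomial ring in $P,P_1,\dots,P_r$. By (i) and Lemma 2.4, the derivatives listed in Theorem 1, with $G=1$, span all derivatives of $P^d$. Each of the listed derivatives lies in $R'_d+PR_{d-1}$. Hence

$$\partial^\alpha P^d\in R'_d+PR_{d-1}\qquad\text{for all }\alpha\in\mathbb N^m.\tag{4}$$

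Let $\mathfrak p$ be a prime of $R$ containing $R_1'$. By (4), the Taylor series $\sum_\alpha(\partial^\alpha P)\eta^\alpha/\alpha!\in R[[\eta]]$ has $d$-th power zero modulo $\mathfrak p$. So it is itself zero modulo $\mathfrak p$, which means $\mathfrak p\supseteq R_1$. By the graded Nakayama lemma, $R$ is finite over $R'$, and so is its normalization $\widetilde R$.

We claim that if $u\in R_1$ and $uP_j^{d-1}\in R'+PR$ for some $j\le r$, then $u\in R_1'$. The normalized trace $\pi:\widetilde R\to R'$ is a graded $R'$-linear retraction. Applying $1-\pi$ gives $(u-\pi u)P_j^{d-1}\in P\widetilde R$. No height one prime of $\widetilde R$ contains both $P$ and $P_j$, since it contracts to a height one prime of $R'$. Hence $(u-\pi u)/P\in\widetilde R$. This element has degree zero, so it lies in $F$ and is algebraic over $K$. It therefore lies in $K$, which proves the claim.

For $i\le m$ and $j\le r$, write $P_{ij}=\partial_iP_j$. Modulo $PR$ we have

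$$\partial_i\partial_j^{d-1}P^d\equiv d!\,P_iP_j^{d-1},\qquad \partial_i\partial_j^{d}P^d\equiv d!\Big(d\,P_{ij}P_j^{d-1}+\tbinom d2P_iP_{jj}P_j^{d-2}\Big).$$

We combine these with (4) and the claim. The first congruence gives $P_i\in R_1'$. The second, with $i=j$, gives $P_{jj}\in R_1'$. The second, with arbitrary $i$, then gives $P_{ij}\in R_1'$. ∎

### 2.4. Gradient Relations Yield Differential Equations

For the upper bound, we must turn algebraic relations among the $\xi_i$ into differential equations. We do this first for exponential kernels, which include the Gauss kernel.

**Notation 2.7.** For $Q\in\mathbb C[\mathcal S\times\mathcal T]$, put $q_i=\partial_iQ$, and let $\rho$ be the transcendence degree of $K(q_1,\dots,q_m)$ over $K$. The operators $\nabla_i=\partial_i+q_i$ on $K[\mathcal T]$ commute. We put $u_\alpha=\nabla^\alpha1$, so that $\partial^\alpha e^Q=u_\alpha e^Q$. We fix algebra generators $t=(t_1,\dots,t_n)$ of $\mathbb C[\mathcal T]$.

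The relations will first appear modulo a prime, so we need suitable rings of coefficients.

**Definition 2.8.** A subring $B\subseteq K$ is *admissible* if it is finitely generated over $\mathbb Z$, and $\partial_iB\subseteq B$ and $\partial_i^pB\subseteq pB$ for all $i$ and all primes $p$.

**Lemma 2.9.** *Every finite subset of $K$ lies in an admissible ring.*

*Proof.* Write $K=\mathbb C(x)(w)$, where $w$ has monic minimal polynomial $\mu$ with coefficients in $\mathbb C[x]$. Express the given elements and $1/\mu'(w)$ as polynomials in $x,w$ divided by a common $\Delta\in\mathbb C[x]$. Let $A\subseteq\mathbb C$ be the ring generated by the coefficients of these polynomials, of $\Delta$ and of $\mu$. Then $B=A[x,w,1/\Delta]$ is stable under $\partial_i$, since $\partial_iw=-(\partial_i\mu)(w)/\mu'(w)$.

On $B/pB$, the operator $\partial_i^p$ is a derivation which kills $A[x]$, and hence $1/\Delta$. Applying it to $\mu(w)=0$ shows that it also kills $w$. ∎

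An *order ideal* is a subset of $\mathbb N^m$ which is closed under decreasing entries.

**Lemma 2.10.** *There are an order ideal $\mathcal O\subseteq\mathbb N^m$ and a finite set $\Gamma\subseteq K$ with the following properties.*

**(i)** *For every $\ell$, the $u_\alpha$ with $\alpha\in\mathcal O$ and $|\alpha|\le\ell$ form a basis of the $K$-span of all $u_\alpha$ with $|\alpha|\le\ell$.*

**(ii)** *For every admissible $B\supseteq\Gamma$, the ring $B[t]\subseteq K[\mathcal T]$ contains $Q$, and it is a free $B$-module with a basis containing all $u_\alpha$, $\alpha\in\mathcal O$.*

*Proof.* Adjoin central variables $Z_1,\dots,Z_n$ to the ring of differential operators $K\langle\partial_1,\dots,\partial_m\rangle$. The resulting ring acts on $K[\mathcal T]$, with $Z_j$ acting as $t_j$ and $\partial_i$ as $\nabla_i$. This module is generated by $1$.

Order the monomials $Z^\beta\partial^\alpha$ first by $\beta$ and then by $\alpha$, both degree-lexicographically. Left multiplication by a monomial shifts the leading monomial of an operator and preserves its leading coefficient. So, by Dickson's lemma, the annihilator of $1$ has a finite monic left Gröbner basis (compare [11]). The standard monomials give a $K$-basis of $K[\mathcal T]$ consisting of elements $t^\beta u_\alpha$.

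Let $\mathcal O$ be the set of $\alpha$ for which $\partial^\alpha$ is standard. Every monomial smaller than $\partial^\alpha$ is free of $Z$ and has order at most $|\alpha|$. This proves (i).

Let $\Gamma$ consist of the coefficients of the Gröbner basis, together with those of an expression of $Q$ as a polynomial in $t$. Then $B[t]$ is stable under the $\nabla_i$, so it contains the above $K$-basis. Division by a monic basis preserves the property of having coefficients in $B$, because $B$ is stable under the $\partial_i$. Hence this $K$-basis spans $B[t]$ over $B$, which proves (ii). ∎

**Lemma 2.11.** *Let $B\supseteq\Gamma$ be admissible, and suppose that $\sum_\alpha c_\alpha q^\alpha=0$ with $c_\alpha\in B$. Then $\sum_\alpha c_\alpha^p\,u_{p\alpha}\in pB[t]$ for every prime $p$.*

*Proof.* For a derivation $\partial$ and an element $q$ of a commutative $\mathbb F_p$-algebra, Jacobson's formula [12] states that

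$$(\partial+q)^p=\partial^p+q^p+\partial^{p-1}(q).$$

On $B[t]/pB[t]$ we have $\partial_i^p=0$, and hence also $\partial_i^{p-1}q_i=\partial_i^pQ=0$. Thus $\nabla_i^p$ is multiplication by $q_i^p$, and $u_{p\alpha}\equiv q^{p\alpha}$. Now raise the given relation to the $p$-th power. ∎

**Theorem 3.** *The $K$-span of the derivatives $\partial^\alpha e^Q$ with $|\alpha|\le\ell$ has dimension at most $C_0(\ell+1)^\rho$, with $C_0$ independent of $\ell$.*

*Proof.* Let $I\subseteq\{1,\dots,m\}$ have $\rho+1$ elements. There is a relation $\sum_{\alpha\in\mathbb N^I}c_\alpha q^\alpha=0$ over $K$ in which one coefficient is $1$. Choose an admissible ring $B$ containing $\Gamma$ and the $c_\alpha$. Since $B$ is finitely generated, some prime $p$ is not a unit in $B$. If $\mathbb N^I$ were contained in $\mathcal O$, then Lemmas 2.10(ii) and 2.11 would give $c_\alpha^p\in pB$ for all $\alpha$, and so $1\in pB$. Hence $\mathbb N^I\not\subseteq\mathcal O$.

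This holds for each such $I$, and $\mathcal O$ is an order ideal. So there is a constant $c$ such that every $\alpha\in\mathcal O$ has at most $\rho$ entries exceeding $c$. The number of these $\alpha$ with $|\alpha|\le\ell$ is $O((\ell+1)^\rho)$, and Lemma 2.10(i) finishes the proof. ∎

### 2.5. Tangent Spaces Bound the Rank from Above

One exponential kernel contains all the powers of $P$. This leads to our main result.

**Theorem 4.** *Let $P$ be a kernel of tangential rank $r$. Then there is a constant $C$ such that*

$$\binom{d+r}{r}\le\operatorname{rank}P^d\le C\binom{d+r}{r}\qquad\text{for all }d\ge0.$$

*Proof.* The lower bound is Theorem 1. For the upper bound, we apply Theorem 3 to $Q=x_0y_0P$ on $(\mathbb C\times\mathcal S)\times(\mathbb C\times\mathcal T)$. The coefficient field is now $\widehat K=K(x_0)$. The first derivatives of $Q$ with respect to $x_0,\dots,x_m$ generate the field $\widehat K(y_0P,\xi_1,\dots,\xi_m)$, so $\rho=r+1$.

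Fix $d$. Let $P$ have degree at most $e$ in the ambient coordinates of $\mathcal S$, and put $\ell=de\deg\mathcal S$. By Lemma 2.4, there is a set $\mathcal A\subseteq\mathbb N^m$ of $h(d)$ exponents with $|\alpha|\le\ell$ for which the $\partial^\alpha P^d$ are independent over $K$, and hence over $\widehat K$. Put $\vartheta=x_0\,\partial/\partial x_0$. We claim that the elements

$$\vartheta^j\partial^\alpha e^Q,\qquad 0\le j\le\ell,\quad\alpha\in\mathcal A,$$

are independent over $\widehat K$.

A nontrivial relation has the form $\sum_{\alpha}c_\alpha(\vartheta)\partial^\alpha e^Q=0$, with $c_\alpha\in\widehat K[s]$ not all zero. Comparing coefficients of $y_0^\nu$ gives $\sum_\alpha c_\alpha(\nu)\partial^\alpha P^\nu=0$ for every $\nu\in\mathbb N$. Write $\partial^\alpha P^s=b_\alpha(s)P^s$ with $b_\alpha\in F[s]$. Then $\sum_\alpha c_\alpha b_\alpha=0$ in $F[s]$. Divide by the largest power of $s-d$ that divides all $c_\alpha$, and set $s=d$. This gives a nontrivial relation among the $\partial^\alpha P^d$, which is impossible. The claim follows.

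All the operators $\vartheta^j\partial^\alpha$ have order at most $2\ell$. Therefore $(\ell+1)\,h(d)\le C_0(2\ell+1)^{r+1}$, and $h(d)=O((d+1)^r)$. ∎

Theorem 4 reduces the growth of the entire sequence of kernel matrices to the rank of the single matrix (1). It extends to manifolds with several components. There the kernel matrix consists of finitely many blocks, so the exponent is the largest tangential rank of a nonzero block.

## 3. The Exact Rank is Diophantine

Hilbert functions are eventually polynomial, and Theorem 4 might suggest the same for $h$. We now show that this fails badly. Let $\mathbb C[\mathcal S]_{\le d}$ be the space of polynomial functions of degree at most $d$ on $\mathcal S$, which represents the interpolation space of [1]. Its dimension is an upper bound for the rank of $k_{\le d}$.

**Theorem 5.** *Fix a rational $\theta\in(0,1)$. From any $\Phi\in\mathbb Z[a_1,\dots,a_m]$ one can compute polynomial parametrizations over $\mathbb Q$ of varieties $\mathcal S,\mathcal T$ in a common affine space, such that the cross Hilbert function of $k_{\le1}$ satisfies*

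$$h(d)=\dim\mathbb C[\mathcal S]_{\le d}-\#\{a\in\mathbb N^m:|a|=d,\ \Phi(a)=0\}\qquad\text{for all }d\ge1.$$

*Moreover, $\dim\mathbb C[\mathcal S]_{\le d}$ is a polynomial in $d$ for $d\ge1$.*

*Proof.* We will construct polynomials $g_1,\dots,g_m$ in one variable such that one coefficient of $\prod_i g_i^{a_i}$ equals $|a|\Phi(a)$, while no other coefficient vanishes by accident.

*Linear forms.* Here $|a|=a_1+\dots+a_m$, so $|a|\Phi(a)$ has no constant term. Substituting $a_i=(a_i+|a|)-|a|$ and expanding, we can write

$$|a|\,\Phi(a)=\sum_{j=1}^M\prod_{k=1}^{e_j}\lambda_{jk}(a),\qquad M,e_j\ge1,$$

where each $\lambda_{jk}$ is a rational linear form whose coefficients are all positive or all negative. (For $\Phi=0$, use $|a|-|a|$.) In particular, $\lambda_{jk}(a)\ne0$ for $0\ne a\in\mathbb N^m$.

*Weights.* We choose positive integers $w_{jk}$ and $w$ with $\sum_kw_{jk}=w$ for every $j$. The *weight* of a vector $n=(n_{jk})$ of nonnegative integers is $\sum n_{jk}w_{jk}$. We require that each integer below $w$ is the weight of at most one vector, and that the only vectors of weight $w$ are the indicator vectors $\mathbf 1_j$ of the $M$ blocks.

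To find such weights, consider real weights with all block sums equal to $1$ and all entries above $1/(2\max e_j)$. Only finitely many vectors can then have weight at most $1$. Two distinct vectors $n,n'$ have equal weight for all such choices only if $n-n'=\sum_j\kappa_j\mathbf 1_j$ with $\sum_j\kappa_j=0$. In that case $n\ge\mathbf 1_j$ and $n'\ge\mathbf 1_{j'}$ for some $j,j'$, and weight at most $1$ forces equality in both. It is therefore enough to pick a rational point off finitely many hyperplanes and to clear denominators.

Let $\Sigma\subseteq\mathbb N$ be the semigroup consisting of all weights and all integers above $w$. Put $\gamma=|\mathbb N\setminus\Sigma|$ and $\bar w=2w+1$.

*Polynomials.* With new variables $t_{w+1},\dots,t_{\bar w}$ and unit vectors $\mathbf e_i$, define

$$g_i(z)=\Big[\exp\sum_{j,k}\lambda_{jk}(\mathbf e_i)z^{w_{jk}}\Big]_{\le w}+\sum_{\nu=w+1}^{\bar w}t_\nu z^\nu=\sum_{\nu\in\Sigma,\ \nu\le\bar w}g_{i\nu}(t)z^\nu,$$

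where the bracket denotes truncation after degree $w$. For $|a|=d\ge1$, let $c_{a\nu}(t)$ be the coefficient of $z^\nu$ in $\prod_ig_i^{a_i}$. It is zero unless $\nu\in\Sigma$ and $\nu\le d\bar w$. Modulo $z^{w+1}$, the product equals $\exp\sum\lambda_{jk}(a)z^{w_{jk}}$. There are three cases for $\nu\in\Sigma$.

- If $\nu<w$, and $n$ is the vector of weight $\nu$, then $c_{a\nu}=\prod\lambda_{jk}(a)^{n_{jk}}/n_{jk}!\neq0$.
- If $\nu=w$, then $c_{a\nu}=|a|\Phi(a)$.
- If $w<\nu\le d\bar w$, then $\nu=\nu_1+\dots+\nu_b$ with $b\le d$ and $w<\nu_i\le\bar w$, because the integer intervals $[b(w+1),b\bar w]$ leave no gaps. The monomial $t_{\nu_1}\cdots t_{\nu_b}$ occurs in $c_{a\nu}$ with a positive coefficient, since $g_i(0)=1$. So $c_{a\nu}\ne0$.

*Manifolds.* Index the coordinates by the pairs $(i,\nu)\ne(1,0)$ with $1\le i\le m$, $\nu\in\Sigma$ and $\nu\le\bar w$. Set $u_1=u_1'=1$, and let $\mathcal S$ and $\mathcal T$ be the closures of the images of

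$$(u,z)\mapsto(u_iz^\nu),\qquad (u',z',t)\mapsto\big(\theta^{-1}g_{i\nu}(t)\,u_i'z'^\nu\big).$$

Then $k_{\le1}=\sum_iu_iu_i'\,g_i(zz')$, and

$$k_{\le d}=\sum_{|a|=d}\sum_\nu\binom da\,\big(u^az^\nu\big)\cdot\big(c_{a\nu}(t)\,u'^az'^\nu\big).$$

Distinct pairs $(a,\nu)$ give distinct monomials on each side. So $h(d)$ is the number of nonzero polynomials $c_{a\nu}$.

On the other hand, the sums of $d$ elements of $\Sigma\cap[0,\bar w]$ are exactly the elements of $\Sigma\cap[0,d\bar w]$. So $\mathbb C[\mathcal S]_{\le d}$ has as a basis all $u^az^\nu$ with $|a|=d$ and $\nu\in\Sigma\cap[0,d\bar w]$. Its dimension is $\binom{d+m-1}{m-1}(d\bar w+1-\gamma)$. Comparing the two counts proves the theorem. ∎

**Example 3.1** (Squares). For $\Phi=a_1+a_2-a_2^2$, the rank falls short of $\dim\mathbb C[\mathcal S]_{\le d}$ by one if $d\ge1$ is a perfect square, and is full otherwise. So $h$ is not eventually quasi-polynomial.

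**Example 3.2** (Undecidability). The solvability of Diophantine equations over $\mathbb N$ is undecidable [20]. Hence no algorithm decides, from parametrizations of $\mathcal S$ and $\mathcal T$, whether $h(d)=\dim\mathbb C[\mathcal S]_{\le d}$ for all $d$. Each single value is computable, so there is also no computable bound on the first degree in which equality fails.

## 4. Applications

### 4.1. Powers of Forms and Hesse's Criterion

For a nonzero polynomial $f$, let $\operatorname{Ap}(f)$ be the span of its partial derivatives of all orders. Its dimension is that of the apolar algebra of $f$. The translates of $f$ span the same space, so the kernel $P=f(x+y)$ has $h(d)=\dim\operatorname{Ap}(f^d)$. Theorem 4 therefore gives, for every $f$,

$$\dim\operatorname{Ap}(f^d)=\Theta(d^r),\qquad r=\operatorname{rank}\operatorname{Hess}(\log f).$$

For forms, we can also describe the equations which cause this growth.

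**Theorem 6.** *Let $f\ne0$ be a form of degree $e\ge2$ in $n$ variables, whose Hessian matrix has generic rank $r$. Let $\mathcal I\subseteq\mathbb C[\zeta_1,\dots,\zeta_n]$ be the ideal of relations among the first partial derivatives of $f$.*

**(i)** *There is a constant $C$ with $\binom{d+r}{r}\le\dim\operatorname{Ap}(f^d)\le C\binom{d+r}{r}$ for all $d$.*

**(ii)** *If $g$ is a form of degree at most $d$ with $g(\partial)f^d=0$, then $g\in\mathcal I$.*

**(iii)** *There is an $M$ such that $g(\partial)f^d=0$ for all $g\in\mathcal I^M$ and all $d$.*

*Proof.* (i) The maps $\nabla f/f$ and $\nabla f$ are pointwise proportional and homogeneous of the nonzero degrees $-1$ and $e-1$. So they have the same image on $\{f\ne0\}$. Hence $\operatorname{Hess}(\log f)$ also has rank $r$, and Theorem 4 applies.

(ii) If $f(z)\ne0$ and $s\ne0$, then $(sz,\nabla f(z)/f(z),s)\in W_f$. Letting $s\to0$ gives $(0,\nabla f(z)/f(z))\in W_f^0$. By Lemma 2.5, $g(\nabla f)=0$.

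(iii) We use Notation 2.7 with $\mathcal S=\mathcal T=\mathbb C^n$, $t=y$ and $Q=f(x+y)$. Let $g=\sum g_\alpha\zeta^\alpha$ be a form in $\mathcal I$, and let $B$ be an admissible ring containing $\Gamma$ and the $g_\alpha$. Consider the $B$-linear map

$$B[\zeta]\to B[y],\qquad\zeta^\alpha\mapsto u_\alpha .$$

Its kernel $\mathfrak a$ is an ideal, because $u_{\alpha+\mathbf e_i}=(\partial/\partial y_i+q_i)u_\alpha$ and this operator is $B$-linear. By Lemma 2.10, its image is the direct summand spanned by the $u_\alpha$ with $\alpha\in\mathcal O$. Lemma 2.11 thus shows that $g^p\in\mathfrak a+pB[\zeta]$ for every prime $p$.

The ring $B[\zeta]/\mathfrak a$ is finitely generated over $\mathbb Z$. So each of its maximal ideals contains a prime number, and the intersection of these ideals is the nilradical. Hence $g^j\in\mathfrak a$ for some $j$, which means $g(\partial)^j\exp(f)=0$. Separating homogeneous components gives $g(\partial)^jf^d=0$ for all $d$. Apply this to finitely many generators of $\mathcal I$. ∎

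Hesse claimed that a form has vanishing Hessian determinant exactly when its first partial derivatives are linearly dependent. Gordan and Noether [17] showed that this fails in five or more variables. Since the Hessian determinant vanishes exactly when $\mathcal I\ne0$, Theorem 6 repairs the claim in any number of variables.

**Corollary 4.1.** *For a form $f$ of degree at least two, the following are equivalent:*

**(i)** *$\det\operatorname{Hess}f=0$;*

**(ii)** *for some $d$, the partial derivatives of order $d$ of $f^d$ are linearly dependent;*

**(iii)** *one nonzero differential operator with constant coefficients annihilates all powers of $f$.*

**Example 4.2** (The Perazzo cubic). The form $f=z_1z_4^2+z_2z_4z_5+z_3z_5^2$ has linearly independent first partials, and its translates are pairwise non-proportional. So both sides of the kernel $f(x+y)$ have dimension five even after all linear degeneracy is removed, and their Hilbert functions give only $h(d)=O(d^5)$. The Hessian has rank four, so the true order is $d^4$. The operator $\partial_1\partial_3-\partial_2^2$ annihilates every power of $f$.

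### 4.2. Sparse Multiples of Powers

Hajós [19] showed that a univariate polynomial with a nonzero root of multiplicity $d$ has at least $d+1$ terms. Theorem 1 contains a multivariate version.

**Corollary 4.3.** *If the Newton polytope of $f$ has dimension $n$, then every nonzero polynomial multiple of $f^d$ has at least $\binom{d+n}{n}$ terms.*

*Proof.* The substitution $z_i=x_iy_i$ turns a polynomial in $z$ into a kernel whose rank is its number of terms. For $f$, the tangential rank of this kernel is the dimension of the closure $Z_f$ of the image of $z\mapsto(z_i\,\partial_if/f)_i$. By Theorem 1, it suffices to show that $Z_f$ is the affine hull of the Newton polytope.

Each value of the map is an affine combination of exponents of $f$. This gives one inclusion and settles the case $n=0$. Limits along one-parameter subgroups show that $Z_f\supseteq Z_{f'}$ whenever $f'$ is the part of $f$ supported on a facet. By induction, $Z_f$ contains two distinct hyperplanes of the affine hull. Since $Z_f$ is irreducible, it is the whole hull. ∎

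The bound is attained by $(1+z_1+\dots+z_n)^d$.

## 5. Discussion

### 5.1. Learning One Manifold from Another

The number $h(d)$ is the dimension of the space of decision functions $\sum_j\alpha_jk_{\le d}(\cdot,y_j)$ on $\mathcal S$ with centres $y_j\in\mathcal T$. It is also the number of generic centres needed to span that space. By Theorem 4, these functions make up a proportion of order $d^{\,r-\dim\mathcal S}$ of the interpolation space. This proportion stays bounded away from zero exactly when the matrix (1) has full row rank.

For the Gauss kernel, the number $\rho$ in Theorem 3 is the generic rank of the scalar product between the tangent directions of $\mathcal S$ and those of $\mathcal T$. If $\rho<\dim\mathcal S$, then all decision functions with centres on $\mathcal T$ satisfy one common nonzero linear differential equation on $\mathcal S$. These statements concern exact ranks, and make no claim about conditioning or noise.

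### 5.2. Related Work

We group the earlier work into four strands.

**Kernel ranks on varieties** were identified with Hilbert functions in [1, 2], for $\mathcal T\supseteq\mathcal S$. Altschuler and Parrilo [3] bound the rank of a polynomial kernel on one variety, with equality for generic kernels. Damm and Dietrich [4] compute generic ranks of Hadamard powers. For the powers of a fixed kernel, bounds by Hilbert functions can give the wrong exponent, as Example 4.2 shows.

**Hermitian ranks** are the same as our ranks after polarization. D'Angelo and Lebl [5] proved the inequality of Theorem 1 for $P=\|z\|^2$, and Al Helal and Lebl [6] proved it for all $P$ of bidegree at most $(1,1)$. In that case $r+1=\operatorname{rank}P$. They allow local analytic multipliers, which we do not treat. They also point out that their inequality, stated in terms of $\operatorname{rank}P$, fails in higher bidegree. Theorem 1 shows that, for polynomial multipliers, it holds in every bidegree once $\operatorname{rank}P$ is replaced by $r+1$.

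**Apolar algebras of powers** were determined for quadrics by Reznick [18]. Flavi, Jelisiejew and Michałek [7] characterize, through a gradient map, the polynomials for which $\dim\operatorname{Ap}(f^d)$ always attains the multinomial upper bound. Their Question 1.17 asks which sequences occur in general. Section 4.1 gives the order of growth of every such sequence, though not a classification. The kernels of Theorem 5 are not constructed in the form $f(x+y)$, so we claim no undecidability for apolar algebras.

**Differential methods** supply our tools. The lower bound rests on the theory of $f^s$ in [8, 9, 10]. Studying differential operators through their $p$-th powers modulo $p$ is an established idea. We took it from the work of Kontsevich [13] and Bitoun [14] on $p$-supports, and from the proof of the Barannikov–Kontsevich theorem by Ogus and Vologodsky [15]. Theorem 6(iii) can be read as a statement on the support of the Fourier transform of $\exp(f)$, and is close in spirit to those works and to Brylinski's [16]. The construction in Theorem 5 was suggested by the integer zeros of Krawtchouk polynomials [21], which are vanishing coefficients of $(1+z)^{a_1}(1-z)^{a_2}$.

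### 5.3. Conclusion and Outlook

We have shown that a pair of manifolds has an integer growth exponent, computable from one pair of tangent spaces, although it has no Hilbert polynomial in general. Three questions remain open. We do not know whether $h(d)/d^r$ always converges for irreducible $\mathcal S$ and $\mathcal T$, which would define a degree of the pair. Our constant $C$ comes from a Gröbner basis, and a good geometric bound for it would be useful. Finally, we do not know whether $M=1$ always suffices in Theorem 6(iii).
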